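\documentclass[aps,pre,onecolumn,showpacs]{revtex4}
\usepackage{amssymb,amsmath}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hf}{\tfrac12}

\begin{document}

\title{Exact Two-Level Correlations in Circular Crossover Ensembles\\ Ending in the Orthogonal and Symplectic Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crossovers between Dyson's ensembles of random matrices describe symmetry breaking in quantum chaotic systems. Their known exact solutions rely on free fermions and end in the unitary class. We solve Dyson's Brownian motion on the circle, for every $\beta>0$ and every even number of levels, from three initial ensembles: two independent $\beta$-ensembles of arbitrary sizes, a doubly degenerate $2\beta$-ensemble, and a $\beta/2$-ensemble. The joint density is an explicit series of Jack polynomials and the spectral form factor is a finite sum of products. Four of these crossovers connect classical ensembles and end in the orthogonal or symplectic class. They include the merging of two orthogonal ensembles, which models isospin and parity breaking. For all four, with blocks of comparable size, we prove that the unfolded two-level correlation function has a weak large-$N$ limit at every value of the transition parameter, and we give the limit by one explicit integral formula.
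\end{abstract}

\pacs{05.45.Mt, 24.60.Lz, 02.10.Yn, 02.30.Ik}
\maketitle

The levels of a quantum chaotic system are modeled by an orthogonal, unitary or symplectic ensemble of random matrices (OE, UE, SE, with $\beta=1,2,4$), or by a superposition of these when a quantum number is conserved \cite{Mehta,For}. If a symmetry holds only approximately, the fluctuations cross over from one type to another, and the crossover measures the strength of the symmetry breaking. The standard description is Dyson's Brownian motion \cite{Dyson}, which starts from the ensemble with the symmetry and relaxes to the ensemble without it. Breaking of time reversal invariance leads to the UE. Many measured crossovers, however, preserve this invariance. Isospin mixing in $^{26}$Al \cite{Al}, deformed quartz blocks \cite{quartz} and coupled microwave cavities \cite{Alt} are all described by two OEs merging into one.

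The crossovers which end in the UE are well understood. The OE-UE and SE-UE cases were solved by Pandey and Mehta \cite{PM} for Gaussian ensembles and by Pandey and Shukla \cite{PS} for circular ensembles. Kumar and Pandey \cite{KP} found a generic Pfaffian form for the whole Jacobi family, and gap universality for Wigner matrices is proved in \cite{EZ}. The merging of two UEs is solved in \cite{GW,AP}. These exact solutions are possible because the Fokker-Planck operator at $\beta=2$ describes free fermions. At $\beta=1$ and $4$ the particles interact, and the difficulty this causes for isospin mixing is reviewed in \cite{WM}. For crossovers ending in the OE or SE there are perturbative formulas \cite{FKPT,Leitner}, surmises from small matrices \cite{SBW}, short-time expansions \cite{NS} and general supersymmetric representations \cite{Guhr,DK}. To our knowledge the two-level function has not been evaluated for any such crossover between Dyson's ensembles.

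In this paper we evaluate it for four of them, in their circular versions. We first obtain the joint probability density (jpd) and the form factor of three families of crossovers, for all $\beta>0$ and even $N$ (Theorem 1). Two known results take the place of the Pfaffian structure. They are the vanishing integrals of Rains and Vazirani \cite{Rains,RV}, and the integral of Alba, Fateev, Litvinov and Tarnopolsky (AFLT) \cite{AFLT,ARW}. The use of Jack polynomials follows the work of Ha and of Lesage, Pasquier and Serban on equilibrium correlations \cite{Ha,LPS}. We then prove the weak large-$N$ limit at $\beta=1,4$ (Theorem 2). As an application we reduce the effect of mixing two blocks on the mean number variance to a single integral.

Let $N$ be even and $\theta=\beta/2$. The eigenvalues $z_j=e^{i\phi_j}$, $j=1,\dots,N$, move according to
\begin{equation}
\label{sde}
d\phi_j=\sqrt2\,dB_j+\theta\sum_{l\ne j}\cot\frac{\phi_j-\phi_l}{2}\,d\tau ,
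\end{equation}
with independent Brownian motions $B_j$. This process exists for all $\beta>0$, also when initial points coincide \cite{CL}. Its equilibrium is the circular $\beta$-ensemble, with jpd $\mathcal P_{\rm eq}\propto\prod_{j<l}|z_j-z_l|^\beta$. We write $\av{\cdot}_\tau$ for the average at time $\tau$, and $p_k=\sum_jz_j^k$. The initial ensemble is one of the following:
\begin{itemize}
\item[(a)] two independent circular $\beta$-ensembles of sizes $N_1\ge N_2\ge1$, with $N_1+N_2=N$;
\item[(b)] a circular $2\beta$-ensemble of size $N/2$, with every level doubled;
\item[(c)] a circular $\beta/2$-ensemble of size $N$.
\end{itemize}
At $\beta=2$ these are the solved 2UE-UE, SE-UE and OE-UE crossovers. The four remaining classical cases are 2OE-OE and UE-OE, which are (a) and (b) at $\beta=1$, and 2SE-SE and UE-SE, which are (a) and (c) at $\beta=4$.

We need some standard facts \cite{Mac,For}. For integers $\sigma_1\ge\dots\ge\sigma_N$ let $P_\sigma$ be the Jack Laurent polynomial with parameter $1/\theta$, normalized by $P_\sigma(1,\dots,1)=1$. Put $l_i=\sigma_i+\theta(N+1-2i)/2$. The $P_\sigma$ are bounded by $1$ on the torus and form an orthogonal basis for $\mathcal P_{\rm eq}$. If $-\mathcal H$ is the generator of (\ref{sde}), then $P_\sigma$ is an eigenfunction of $\mathcal H$, with eigenvalue $\sum l_i^2$ minus its value at $\sigma=0$. The Pieri rule is
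\begin{equation}
\label{pieri}
p_{\pm1}P_\sigma=\sum_iA_i^\pm(\sigma)P_{\sigma\pm e_i},\qquad
A_i^\pm(\sigma)=\prod_{j\ne i}\frac{l_i-l_j\pm\theta}{l_i-l_j}.
\end{equation}
A box $s=(i,j)$ of a partition $\mu$ has content $c_s=j-1-\theta(i-1)$, arm ${\sf a}=\mu_i-j$ and leg ${\sf l}=\mu'_j-i$. We set
\begin{equation}
n=\theta(N-1)+1,\quad [u]_\mu=\prod_{s\in\mu}(u+c_s),\quad
C_\mu=\prod_{s\ne(1,1)}c_s,\quad
H_\mu=\prod_{s\in\mu}({\sf a}+\theta{\sf l}+1)({\sf a}+\theta{\sf l}+\theta).
\end{equation}
The inverse norms $d_\sigma=1/\av{|P_\sigma|^2}_\infty$ grow polynomially in $\sigma$ and satisfy
\begin{equation}
\label{norm}
d_\sigma A_i^+(\sigma)=d_{\sigma+e_i}A_i^-(\sigma+e_i),\qquad
d_\mu=[\theta N]_\mu[n]_\mu/H_\mu .
\end{equation}
Two rational functions will occur throughout,
\begin{equation}
r_M(c)=\frac{\theta M+c}{\theta(M-1)+1+c},\qquad
\zeta(v)=\frac{(v-\theta)(v+1)}{v(v+1-\theta)}=\zeta(\theta-1-v).
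\end{equation}

The solution rests on a selection rule. For a partition $\mu$ with at most $N/2$ parts let $\mu\bar\mu=(\mu_1,\dots,\mu_{N/2},-\mu_{N/2},\dots,-\mu_1)$. In all three cases
\begin{equation}
\label{rule}
\av{P_\sigma}_0=0\quad\text{unless }\sigma=\mu\bar\mu\text{ for some }\mu ,
\end{equation}
so that the momenta $l_i$ come in opposite pairs. This is the limit $q\to1$, with $t=q^\theta$, of statements about the Macdonald polynomials $P_\sigma(z;q,t)$ and the weights $\Delta_{q,t}(z)=\prod_{i\ne j}(z_i/z_j;q)_\infty/(tz_i/z_j;q)_\infty$ on the torus. Rains and Vazirani \cite{RV} prove that the integrals
\[
\int P_\sigma(z',z'';q,t)\,\Delta_{q,t}(z')\Delta_{q,t}(z''),\qquad
\int P_\sigma(t^{\pm1/2}z_1,\dots,t^{\pm1/2}z_{N/2};q,t)\,\Delta_{q,t^2}(z)
\]
vanish unless $\sigma=\mu\bar\mu$. Here $z'$ and $z''$ have $N_1$ and $N_2$ entries. This gives (a) and (b). They also evaluate the first integral, as conjectured in \cite[Conj.~3]{Rains}. We use only the following consequence for case (a). The average $\av{P_{\mu\bar\mu}}_0$ vanishes if $\mu$ has more than $N_2$ parts. Otherwise it equals $\prod_{s\in\mu}r_{N_1}(c_s)r_{N_2}(c_s)$ times a factor which depends on $N_1,N_2$ only through $N$.

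For (c), which is an identity of the same type, there is a short proof. The Macdonald operator
\[
D_k=t^{-k(N-k)/2}\sum_{|I|=k}\ \prod_{i\in I,\,j\notin I}\frac{1-tz_i/z_j}{1-z_i/z_j}\ T_I ,
\]
where $T_I$ multiplies $z_i$ by $q$ for $i\in I$, has as eigenvalue on $P_\sigma(z;q,t)$ the $k$th elementary symmetric function of the $q^{l_i}$ \cite{Mac}. Integrate $D_kP_\sigma$ against $\Delta_{q^2,t}$. In the term $I$, a pair $i\in I$, $j\notin I$ with $\eta=z_i/z_j$ contributes $(q^2\eta,1/\eta;q^2)_\infty/(q^2t\eta,t/\eta;q^2)_\infty$. This has no pole for $1\le|\eta|\le1/q$, so we may replace $z_i$ by $z_i/q$ for all $i\in I$. The substitution removes $T_I$ and turns the pair factor into $(q\eta,q/\eta;q^2)_\infty/(qt\eta,qt/\eta;q^2)_\infty$, which is symmetric under $\eta\to1/\eta$. Hence $I$ and its complement give equal integrals. If $\int P_\sigma\Delta_{q^2,t}\ne0$, the eigenvalues of $D_k$ and $D_{N-k}$ therefore agree for $0\le k\le N$, which forces $\{l_i\}=\{-l_i\}$. Since $\Delta_{q^2,t}\to\prod_{i<j}|z_i-z_j|^\theta$, this proves (\ref{rule}).

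The surviving coefficients $W_\mu=d_{\mu\bar\mu}\av{P_{\mu\bar\mu}}_0$ obey a two-term recurrence. Let $\mathcal D=\sum z_j^2\,\partial/\partial z_j$. In a circular $2\theta'$-ensemble of size $M$, integration by parts shows that $\mathcal Df+[\theta'(M-1)+1]p_1f$ has mean zero. Thus, taking $N_1=N_2$ for the moment,
\begin{equation}
\label{ward}
\av{2\mathcal Df+(n+\alpha)p_1f}_0=0,\qquad \alpha=1-\theta,\ -\theta,\ 1\quad\text{in cases (a), (b), (c)} .
\end{equation}
The operator $2\mathcal D+np_1=[\mathcal H,p_1]$ acts as in (\ref{pieri}), with $A_i^+$ multiplied by $2l_i+1$. Let $\mu^+$ be $\mu$ with a box of content $c$ added in row $i$, and apply (\ref{ward}) to $f=P_\sigma$ with $\sigma=\mu\bar\mu-e_{N+1-i}$. By (\ref{rule}) only the terms $i$ and $N+1-i$ remain. Using (\ref{norm}) and $A^-_{N+1-i}(\mu\bar\mu)=A_i^+(\mu\bar\mu)$, we get
\begin{equation}
\label{rec}
\frac{W_{\mu^+}}{W_\mu}=w(c)\,\frac{A_i^+(\mu\bar\mu)}{A_i^-(\mu^+\bar\mu^+)},
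\end{equation}
with $w(c)=(n+2c-\alpha)/(n+2c+\alpha)$. In case (a) this $w$ is $r_{N/2}$. The dependence on $N_1,N_2$ quoted above then shows that (\ref{rec}) holds for all block sizes, with
\begin{equation}
\label{w}
w(c)=\frac{r_{N_1}(c)\,r_{N_2}(c)}{r_{N/2}(c)},\qquad
\frac{n+2c+\theta}{n+2c-\theta},\qquad
\frac{n+2c-1}{n+2c+1}\qquad\text{in cases (a), (b), (c)} .
\end{equation}
From now on $\mu$ has at most $N/2$ parts, and at most $N_2$ in case (a).

To solve (\ref{rec}), define for $\sigma=\mu\bar\mu$
\begin{equation}
\label{F}
F_\mu(u)=(u+n)\prod_{i=1}^N\frac{u+1+\theta(i-2)-\sigma_i}{u+1+\theta(i-1)-\sigma_i}
=(u+1-\theta)\prod_{s\in\mu}\frac{\zeta(u-c_s)}{\zeta(u+n+c_s)} .
\end{equation}
The second form follows by adding one box at a time. Its denominators come from the negative parts of $\sigma$. Now $\theta A_i^+(\mu\bar\mu)$ is the residue of $(u+n)/F_\mu$ at $c+\theta-1$, and $-\theta A_i^-(\mu^+\bar\mu^+)$ is the residue of $F_{\mu^+}/(u+n)$ at $c$. Comparing with the same formulas without negative parts gives
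\[
A_i^+(\mu\bar\mu)=A_i^+(\mu)\prod_{s\in\mu}\zeta(-n-c-c_s),\qquad
A_i^-(\mu^+\bar\mu^+)=A_i^-(\mu^+)\prod_{s\in\mu^+}\zeta(n+c+c_s)^{-1}.
\]
With (\ref{norm}) we obtain $W_\mu=[n]_\mu^2\,Q_\mu/H_\mu$, where
\begin{equation}
\label{Q}
Q_\mu=\prod_{s\in\mu}r_N(c_s)\,w(c_s)\,\zeta(n+2c_s)\prod_{\{s,s'\}\subset\mu}\zeta(n+c_s+c_{s'})\,\zeta(-n-c_s-c_{s'}) .
\end{equation}
The last product is over unordered pairs of distinct boxes. All factors are positive, because $n+2c_s\ge\theta+1$, and $\theta N_2+c_s\ge\theta$ in case (a). The eigenvalue of $\mathcal H$ on the real polynomial $P_{\mu\bar\mu}$ is $\mathcal E_\mu=2\sum_{s\in\mu}(n+2c_s)$.

To pass to the form factor we must find $\av{P_{\mu\bar\mu}|p_k|^2}_\infty$. Let $J_\nu$ be the Jack symmetric function normalized to take the value $[\theta M]_\nu$ at $M$ ones. The binomial theorem $\prod(1-z_j)^{-u}=\sum_\nu[u]_\nu J_\nu/H_\nu$ gives
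\begin{equation}
\label{pk}
p_k=k\sum_{|\nu|=k}C_\nu J_\nu/H_\nu .
\end{equation}
Let $\tilde J_\nu$ be $J_\nu$ with every power sum increased by $B/\theta-1$. The AFLT integral \cite{AFLT}, \cite[Thm.~1.1]{ARW} states that the normalized average of $P_\sigma\tilde J_\nu$ for the Selberg weight $\prod t_i^{A-1}(1-t_i)^{B-1}\prod_{i<j}|t_i-t_j|^{2\theta}$ on $[0,1]^N$ is
\begin{equation}
\label{aflt}
[B+\theta(N-1)]_\nu\prod_{i=1}^N
\frac{(A+\theta(N-i))_{\sigma_i}}{(A+B+\theta(2N-i-1))_{\sigma_i}}\,
\frac{[A+B+\theta(2N-i-2)+\sigma_i]_\nu}{[A+B+\theta(2N-i-1)+\sigma_i]_\nu}.
\end{equation}
Here $(u)_j=\Gamma(u+j)/\Gamma(u)$, and negative $\sigma_i$ are reached by shifting $A$. Put $\Omega=\prod(1-1/z_j)^\gamma(1-z_j)^\epsilon$. By the standard equivalence of Selberg and Morris integrals \cite{For}, the normalized average of a symmetric Laurent polynomial for the weight $\Omega\mathcal P_{\rm eq}$ is its Selberg average continued to $A=-\gamma-\theta(N-1)$, $B=1+\gamma+\epsilon$. Therefore
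\begin{equation}
\label{circ}
\frac{\av{P_{\mu\bar\mu}\tilde J_\nu\Omega}_\infty}{\av\Omega_\infty}
=\frac{[-\gamma]_\mu[-\epsilon]_\mu}{[n+\gamma]_\mu[n+\epsilon]_\mu}\,
[n+\gamma+\epsilon]_\nu\prod_{s\in\nu}\frac{F_\mu(c_s+\epsilon)}{n+c_s+\epsilon}.
\end{equation}
The left side is analytic near $\gamma=\epsilon=0$. Taking a generic small $\gamma$, we see that $[-\epsilon]_\mu$ times the last product has a finite limit as $\epsilon\to0$.

Let $\mu\ne\emptyset$. Sum (\ref{circ}) as in (\ref{pk}) and set $\epsilon=0$. The constant $B/\theta-1$ drops out by the case $\nu=\emptyset$. Since $\Omega=1-\gamma\sum_jp_{-j}/j+O(\gamma^2)$, the left side becomes $-(\gamma/k)\av{P_{\mu\bar\mu}|p_k|^2}_\infty+O(\gamma^2)$. On the right $[-\gamma]_\mu=-\gamma C_\mu+O(\gamma^2)$, and likewise for $\epsilon$. So the average vanishes if $C_\mu=0$, and otherwise
\begin{equation}
\label{G}
\av{P_{\mu\bar\mu}|p_k|^2}_\infty=\frac{k^2C_\mu^2}{[n]_\mu^2}\,G_\mu(k),\qquad
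G_\mu(k)=-\sum_{|\nu|=k}\frac{C_\nu}{H_\nu}\,\lim_{\epsilon\to0}\,\epsilon\prod_{s\in\nu}F_\mu(c_s+\epsilon).
\end{equation}
It also vanishes if $|\mu|>k$, by the triangularity of Jack polynomials. Expanding the jpd and $|p_k|^2$ in the $P_\sigma$, we have proved the following result.

\medskip
\noindent\textbf{Theorem 1.} \textit{Let $\beta>0$, let $N$ be even, and let the initial ensemble be (a), (b) or (c). Put $m_\mu=C_\mu^2Q_\mu/H_\mu\ge0$, with $Q_\mu$ given by (\ref{w}) and (\ref{Q}). For $\tau>0$ the jpd is the uniformly convergent series}
\begin{equation}
\label{jpd}
\mathcal P(\tau)=\mathcal P_{\rm eq}\sum_\mu\frac{[n]_\mu^2\,Q_\mu}{H_\mu}\,e^{-\tau\mathcal E_\mu}P_{\mu\bar\mu} .
\end{equation}
\textit{For $\tau\ge0$ and $k\ge1$, omitting the terms with $C_\mu=0$,}
\begin{equation}
\label{finite}
\av{|p_k|^2}_\tau=\av{|p_k|^2}_\infty+k^2\sum_{0<|\mu|\le k}m_\mu\,e^{-\tau\mathcal E_\mu}\,G_\mu(k).
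\end{equation}

\medskip
The initial ensemble enters only through the one-box factor $w$. The equilibrium term is known \cite{Ha,LPS}: by (\ref{norm}) and (\ref{pk}) it is $k^2\sum(C_\nu^2/H_\nu)\prod_{s\in\nu}r_N(c_s)$, summed over partitions of $k$ with at most $N$ parts. As a check, (\ref{finite}) gives $\av{|p_1|^2}_\tau=(N/n)[1+w(0)e^{-2n\tau}]$, which has the correct initial value in all three cases.

We turn to large $N$ at $\beta=1,4$. As in \cite{PS,KP}, the transition parameter is $\lambda=\sqrt\tau\,N/2\pi$. In case (a) we assume $\delta_N=(N_1-N_2)/N\to\delta<1$, and in the other cases we put $\delta_N=\delta=0$. The limit involves three variables, with domain
\begin{equation}
\label{dom}
\mathsf D=\{\delta<y<1<x_2<x_1\}\ \text{ for }\beta=1,\qquad
\mathsf D=\{\delta<x_2<x_1<1<y\}\ \text{ for }\beta=4 .
\end{equation}
For a point of $\mathsf D$ let
\begin{equation}
\mathcal S(q)=\frac{q^2-y^2}{\sqrt{(q^2-x_1^2)(q^2-x_2^2)}},\qquad
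E=\frac{\pi^2\beta^{3/2}}{2}\,|x_1^2+x_2^2-2y^2| .
\end{equation}
The function $\mathcal S$ has cuts $\pm[x_2,x_1]$, tends to $1$ at infinity, and is evaluated on the cuts from below. Define a positive measure on $\mathsf D$ by
\begin{equation}
\label{dm}
dm=\frac8\beta\,\frac{x_1x_2y\,(x_1^2-x_2^2)}{(x_1^2-y^2)^2(x_2^2-y^2)^2}\,|\mathcal S(1)|\,\chi\;dx_1dx_2dy,\qquad
\chi=\begin{cases}|\mathcal S(\delta)|&\text{for 2OE-OE, 2SE-SE},\\ 1&\text{for UE-OE, UE-SE}.\end{cases}
\end{equation}
For smooth compactly supported $g$ define
\begin{equation}
\label{Glim}
\mathcal G[g]=\frac1{2\pi}\iint_{q_1>q_2}dq_1dq_2\,(q_1-q_2)\,{\rm Re}\,\mathcal S(q_1)\,{\rm Im}\,\mathcal S(q_2)
\sum_{\substack{\xi_0=\pm y\\ \xi_0<q_2}}\Res_{\xi=\xi_0}
\frac{g\big(\frac{\sqrt\beta}{4}(q_1+q_2-2\xi)\big)}{\mathcal S(\xi)^2(q_1-\xi)^2(q_2-\xi)^2}.
\end{equation}
The poles are double, and each residue is understood as the usual first derivative. Finally, let $K_\beta$ be the equilibrium form factor \cite{Mehta}. Thus $K_1(\kappa)$ is $2\kappa-\kappa\ln(1+2\kappa)$ for $\kappa\le1$ and $2-\kappa\ln\frac{2\kappa+1}{2\kappa-1}$ beyond, while $K_4(\kappa)$ is $\frac\kappa2-\frac\kappa4\ln|1-\kappa|$ for $\kappa\le2$ and $1$ beyond.

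\medskip
\noindent\textbf{Theorem 2.} \textit{Consider the circular 2OE-OE, UE-OE, 2SE-SE or UE-SE crossover, with $\delta_N\to\delta<1$. Fix $\lambda\ge0$ and let $N\to\infty$ through even values. For every $\varphi\in C_c^\infty(\mathbb R)$,}
\begin{equation}
\label{main}
\frac1{N^2}\sum_{k\ge1}\varphi\Big(\frac kN\Big)\av{|p_k|^2}_\tau\ \longrightarrow\
\int_0^\infty\varphi(\kappa)K_\beta(\kappa)\,d\kappa+\int_{\mathsf D}dm\;e^{-\lambda^2E}\,\mathcal G[\kappa^2\varphi],
\end{equation}
\textit{and the integral over $\mathsf D$ converges absolutely. Let $K(\kappa;\lambda)$ be the distribution on the right, extended evenly in $\kappa$. Then the unfolded two-level correlation function converges, against continuous compactly supported test functions, to $1-Y_2(r;\lambda)$, where $\int Y_2(r;\lambda)e^{2\pi i\kappa r}dr=1-K(\kappa;\lambda)$ in the sense of distributions.}

\medskip
The proof starts by treating both values of $\beta$ at once. Transposing the partitions turns $\theta=2$ into $\theta=\hf$. The contents at $\theta=2$ are $-2$ times the new contents, $H_\mu$ is $4^{|\mu|}$ times the new $H_\mu$, and $\zeta(-2v)$ becomes $\zeta(v)$. Hence $G_\mu$, $4m_\mu$ and $-\mathcal E_\mu/2$ at $\beta=4$ are given by the formulas for $\theta=\hf$, with $N,N_1,N_2$ multiplied by $-2$ and with case (c) replaced by (b). The bound on the number of parts becomes a bound on $\mu_1$. We therefore take $\theta=\hf$ below, with $n=\hf+N/2$ for $\beta=1$ and $n=\hf-N$ for $\beta=4$.

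The box $(3,2)$ now has content zero, so only partitions with $\mu_3\le1$ and $\nu_3\le1$ contribute. We describe $\mu$, with $\ell$ parts, by
\[
a_1=\mu_1-1,\qquad a_2=\max(\mu_2,1)-\tfrac32,\qquad b=(1-\ell)/2 .
\]
Let $C'_\mu$ be the product of the nonzero numbers $c_s+\hf$. The partition $2\mu$ has ordinary contents $2c_s$, $2c_s+1$ and hook product $4^{|\mu|}H_\mu$. For $\ell\ge2$ its Frobenius coordinates are $(2a_1+1,2a_2+1\,|\,\ell-1,\ell-2)$. The determinant formula for the hook product in these coordinates \cite{Mac}, and a direct multiplication, give respectively
\begin{equation}
\label{hook}
\frac{C_\mu C'_\mu}{H_\mu}=-\frac{a_1-a_2}{2\prod_{i=1,2}(a_i-b+\hf)(a_i-b+1)},\qquad
\frac{C_\mu}{C'_\mu}=b\prod_{i=1,2}\frac{\Gamma(a_i+1)}{\Gamma(a_i+\frac32)}.
\end{equation}
For $\ell=1$ we have instead $C_\mu C'_\mu/H_\mu=1/\mu_1$ and $C_\mu^2/H_\mu=O(\mu_1^{-3/2})$.

Next we perform the limit $\epsilon\to0$ in (\ref{G}). With $M=a_1-a_2-\hf$, let
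\begin{equation}
\label{S}
S_+(u)=(u-b+1)\prod_{i=1,2}\frac{\Gamma(u-a_i+\hf)}{\Gamma(u-a_i+1)}
=(u-b+1)\sum_{j=0}^M\frac{4^{-M}\binom{2j}{j}\binom{2M-2j}{M-j}}{u-a_2-j}.
\end{equation}
This rational function tends to $1$ at infinity. It has simple poles at the points of $\mathbb Z+\hf$ in $[a_2,a_1)$, and its zeros are $b-1$ and the integers in $(a_2,a_1)$. Define $S_-$ in the same way from the mirror points $a_3=-n-1-a_2$, $a_4=-n-1-a_1$, $b'=\hf-n-b$. Put $S=S_+S_-$, $T_\pm(u)=S_\pm(u)S_\pm(u-\hf)$ and $T=T_+T_-$. Explicitly,
\[
T_+(u)=\frac{(u-b+1)(u-b+\hf)}{(u-a_1)(u-a_2)}.
\]
The products in (\ref{F}) telescope to $F_\mu(u)=(u+\hf)S(u)/S(u-1)$. Let $\nu$ have at least two parts, and call its coordinates $(q_1,q_2,\xi+\hf)$. Then $|\nu|=q_1+q_2-2\xi+\hf$, and a second telescoping gives
\[
\prod_{s\in\nu}F_\mu(c_s+\epsilon)=\epsilon\,C'_\nu\,\frac{S(q_1+\epsilon)S(q_2+\epsilon)}{T(\xi+\epsilon)}\,(1+O(\epsilon)).
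\]
The function $S$ is regular at the integer $q_1$, and the poles of $S$ and $1/T$ are simple. So $\nu$ contributes only if $q_2$ is a pole of $S$ and $\xi$ is a pole of $1/T$. With (\ref{hook}), for any function $f$ of bounded support,
\begin{equation}
\label{triple}
\sum_kG_\mu(k)f(k)=\frac12\sum_{q_1>q_2}(q_1-q_2)\,S(q_1)\,\Big(\Res_{q_2}S\Big)
\sum_{\xi_0\le q_2}\Res_{\xi=\xi_0}\frac{f(q_1+q_2-2\xi+\hf)}{T(\xi)\prod_{i=1,2}(q_i-\xi)(q_i-\xi+\hf)}.
\end{equation}
Here $q_1\in\mathbb Z$, $q_2$ runs over the poles of $S$, and $\xi_0$ over $b-1$, $b-\hf$, $b'-1$, $b'-\hf$. The condition $\xi_0\le q_2$ discards the poles of $S_-$ for $\beta=1$, and the points near $b'$ for $\beta=4$. These do not correspond to partitions.

A one-row $\nu$ contributes to (\ref{G}) only if $S(-1)=0$, that is, if $b=0$. Its contribution is then $-S(q_1)(\Res_{-1/2}S)/[(q_1+1)T(-\hf)]$. This is exactly the term $\xi_0=q_2=-\hf$ of (\ref{triple}), where the pole comes from $1/(q_2-\xi)$. Thus (\ref{triple}) holds for all $\mu$.

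We rescale by $\hat u=(2u+n)/|n|$. Let $x_1>x_2$ be the numbers $|\hat a_1|,|\hat a_2|$, and let $y=|\hat b|$. Up to a boundary layer of width $O(1/N)$, these points fill $\mathsf D$ with a lattice of cell volume $4/|n|^3$. The points $\hat a_1,\hat a_2,\hat b$ lie on one side of the origin, and the mirror points are their negatives up to $O(1/N)$. We write $|u|_N=|u|+1/N$, and $C$ for constants independent of $N$ and $\mu$.

Consider first the weight $m_\mu$. The contents of $\mu$ form three strings starting near $0$. Two have step $1$ and end at $a_1$ and $a_2$, and the third has step $\hf$ and ends at $b$. Summing the derivative of a smooth function $h$ over the contents therefore gives $h(a_1)+h(a_2)-2h(b)$ to leading order. In (\ref{Q}) we now have $\zeta(v)\zeta(-v)=1-v^{-2}$, $\zeta(v)=1+O(v^{-2})$ and $r_M(c)=(M+2c)/(M+1+2c)$. Taking logarithms and replacing the sums by integrals, we find
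\begin{equation}
\label{Qlim}
\prod_sr_N\simeq\frac{1+y}{\sqrt{(1+x_1)(1+x_2)}},\qquad
\prod_sw\simeq\frac{\sqrt{x_1x_2}}{y}\,\chi,\qquad
\prod_{\{s,s'\}}\zeta\zeta\simeq\frac{8\sqrt{x_1x_2}\,y^2(x_1+x_2)}{(x_1+y)^2(x_2+y)^2},
\end{equation}
and $\prod_s\zeta\simeq1$. Let $L$ be the smallest modulus of the linear forms $n+2c_s$ and $M+2c_s$ which occur. Each form has constant sign on $\mu$, and $L\ge1$. The errors in the logarithms are bounded by $C\sum_{i\ge0}(L+i)^{-2}+C\sum_{i,j\ge0}(L+i+j)^{-3}\le C/L$. Hence they are always bounded, and they tend to zero uniformly on compact subsets of $\mathsf D$.

Combining (\ref{hook}) and (\ref{Qlim}), we see that $m_\mu$ divided by the cell volume tends to the density (\ref{dm}), uniformly on compact subsets of $\mathsf D$. For all $\mu$ it is at most $C$ times that density, with $\delta$ replaced by $\delta_N$ and each linear factor $u$ by $|u|_N$. The same summation gives $\tau\mathcal E_\mu\to\lambda^2E$.

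Consider next (\ref{triple}) with $f(k)=(k/N)^2\varphi(k/N)$. Only $|\mu|\le CN$ contribute, so all rescaled variables are bounded. Let $\omega_+(q)=\prod_{i=1,2}|\hat q-\hat a_i|_N^{-1/2}$, and define $\omega_-$ likewise with $i=3,4$. By (\ref{S}) and Stirling's formula, the value of $S_+$ at $q\in\hf\mathbb Z$, or its residue if $q$ is a pole, is $O(|\hat q-\hat b|_N\,\omega_+(q))$. The analogous bound holds for $S_-$. Comparison with an integral gives
\begin{equation}
\label{I}
I=\frac1N\sum_{q\in\frac12\mathbb Z,\ |q|\le CN}\omega_+(q)\,\omega_-(q)\le\frac C{x_1}\ln\frac{C}{x_2(x_1-x_2)} .
\end{equation}
The weights in (\ref{S}) converge to the arcsine law. So, away from the ends of the cuts, $S(q_1)\to{\rm Re}\,\mathcal S(\hat q_1)$ and $\Res_{q_2}S\to\pi^{-1}{\rm Im}\,\mathcal S(\hat q_2)$. Also $T\to\mathcal S^2$, and each pair of poles of $1/T$ merges into a double pole. The ends of the cuts are controlled by $\omega_+\omega_-$. Thus (\ref{triple}) is a Riemann sum which tends to $\mathcal G[\kappa^2\varphi]$, uniformly on compact subsets of $\mathsf D$.

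It remains to show that the boundary of $\mathsf D$ contributes nothing. This needs care, since $dm$ has infinite mass near $x_1=x_2=y=1$ and the terms of (\ref{triple}) are large when $q_2$ is close to $b$. We claim that, for all $\mu$,
\begin{equation}
\label{bound}
\Big|\sum_kG_\mu(k)f(k)\Big|\le C\rho\,I^2,\qquad \rho=|\hat a_1-\hat b|_N .
\end{equation}
Put $k=q_1+q_2-2\xi+\hf$ and
\[
\Phi=\frac{N(q_1-q_2)f(k)}{(q_1-\xi)(q_1-\xi+\hf)} .
\]
We have $q_1-q_2\le q_1-\xi$ and $k\le3(q_1-\xi)$. Because $f$ contains the factor $k^2$, the function $\Phi$ is bounded and uniformly Lipschitz in $\hat q_2$ and $\hat\xi$. Since $N^{-1}\sum|S(q_1)|\le CI$, it suffices to show for each $q_1$ with $S(q_1)\ne0$ that
\begin{equation}
\label{inner}
\sum_{q_2<q_1}\Big(\Res_{q_2}S\Big)\sum_{\xi_0\le q_2}\Res_{\xi=\xi_0}\frac{\Phi}{T(\xi)(q_2-\xi)(q_2-\xi+\hf)}=O(\rho I).
\end{equation}

If $y\le\hf$, then $\beta=1$, $\rho\ge\hf$, and $\hat q_2-\hat\xi$ is bounded below. The four residues form a third divided difference of $N^2$ times a function of $\hat\xi$ with bounded derivatives. Their sum is $O(1/N)$, and (\ref{inner}) follows.

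If $y>\hf$, the two pairs of poles are well separated, and each pair gives a first divided difference. Suppose that $\hat\xi_0$ and $\hat q_2$ lie on opposite sides of the origin. Then $\hat q_2-\hat\xi$ is again bounded below. The numerator of $1/T$ contains the two factors $\hat\xi-\hat a_i$ from the side of $\hat\xi_0$, each of size $O(\rho)$. So the divided difference is $O(\rho/N)$, which is enough.

The remaining terms have $\xi_0\in\{b-1,b-\hf\}$ and $q_2\in[a_2,a_1)$. All such $q_2$ occur, because $S(q_1)\ne0$ forces $q_1\ge a_1$. For them there is an exact cancellation. The partial fraction expansion of $S_+$ gives
\begin{equation}
\label{cancel}
\sum_{q_2}\frac{\Res_{q_2}S_+}{T_+(\xi)(q_2-\xi)(q_2-\xi+\hf)}=\frac2{S_+(\xi)}-\frac2{S_+(\xi-\hf)},
\end{equation}
and the residues of the right side at $b-1$ and $b-\hf$ add up to zero. We may therefore replace $\Psi=\Phi\,S_-(q_2)/T_-(\xi)$ by $\Psi-\Psi_0$, where $\Psi_0$ is its value at $q_2=\xi=b-\hf$. Let $\rho'=|\hat q_2-\hat b|_N$. The functions $S_-$ and $1/T_-$ are uniformly Lipschitz within rescaled distance $\frac14$ of $\hat b$. This for $\rho'\le\frac14$, and the size bounds for $\rho'>\frac14$, give $\Psi-\Psi_0=O(\rho'\omega_-(q_2))$. The divided difference of $\Psi$ in $\hat\xi$ is $O(\omega_-(q_2))$. The factor which multiplies $\Psi-\Psi_0$,
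\[
\frac{(\xi-a_1)(\xi-a_2)}{(q_2-\xi)(q_2-\xi+\hf)},
\]
is $O(\rho/\rho')$ and has divided difference $O(\rho/\rho'^2)$ in $\hat\xi$, because $\xi\le a_2\le q_2$. (If $q_2=a_2$ the common factor is cancelled first.) The two residues thus add up to $O(\rho\,\omega_-/N\rho')$. Multiplying by $\Res_{q_2}S_+=O(\rho'\omega_+)$ and summing over $q_2$ proves (\ref{inner}), and hence (\ref{bound}).

We combine (\ref{I}) and (\ref{bound}) with the bound on $m_\mu$. Note that $x_1^2-x_2^2\le Cx_1^2\rho$, and that $|x_i-y|_N$ is comparable with $|x_i-1|_N+|y-1|_N$. The larger of the two numbers $|x_i-y|_N$ is $\rho$. It follows that
\[
m_\mu\Big|\sum_kG_\mu(k)f(k)\Big|\le\frac C{N^3}\,
\frac{\ln^2\big[C/x_2(x_1-x_2)\big]}{|y-1|_N^{3/4}\prod_{i=1,2}|x_i-1|_N^{3/4}\,|x_i-\delta_N|_N^{1/2}} .
\]
These singularities are integrable. The sum over a thin neighborhood of the boundary of $\mathsf D$ is therefore small, uniformly in $N$, and the rest is a convergent Riemann sum. Inserting this in (\ref{finite}), and using the classical limit of the equilibrium term \cite{Mehta}, proves (\ref{main}) and the absolute convergence.

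By Poisson summation, (\ref{main}) gives the stated limit of the two-level function for test functions whose Fourier transform lies in $C_c^\infty$. One nonnegative function of this kind bounds the second moment of the number of levels in a unit interval, uniformly in $N$. By rotation invariance and the Schwarz inequality, the two-level function then has uniformly bounded mass in every unit interval. The limit extends by approximation to all continuous compactly supported test functions. This completes the proof of Theorem 2.

In applications the parameter $\lambda$ is usually fitted to the number variance \cite{FKPT,WM}, and one such quantity is especially simple. Let $\overline{\Sigma^2}(\tau)=\pi^{-2}\sum_{k\ge1}\av{|p_k|^2}_\tau/k^2$. This is the variance of the number of levels in an arc, averaged uniformly over the length of the arc. The coefficient of $\gamma\epsilon$ in (\ref{circ}) with $\nu=\emptyset$ shows that $\sum_kG_\mu(k)=1$. The function $\sum_k|p_k|^2/k^2$ is bounded and continuous, so (\ref{jpd}) gives
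\begin{equation}
\label{var}
\overline{\Sigma^2}(\tau)=\overline{\Sigma^2}(\infty)+\frac1{\pi^2}\sum_{\mu\ne\emptyset}m_\mu\,e^{-\tau\mathcal E_\mu}
\end{equation}
for $\tau>0$, and by monotone convergence for $\tau=0$. Hence $\overline{\Sigma^2}$ is completely monotone in $\tau$ in all three families, for every $\beta>0$ and even $N$.

For 2OE-OE and 2SE-SE, the bound on $m_\mu$ gives $\pi^2[\overline{\Sigma^2}(0)-\overline{\Sigma^2}(\tau)]\to\int dm\,(1-e^{-\lambda^2E})$. Indeed, $1-e^{-\tau\mathcal E_\mu}=O(\rho)$ on bounded sets, and at infinity the bound decays as the inverse cube of the largest variable and is integrable in the other two. Now map $x_1^2,x_2^2,y^2$ to $u_1,u_2,v$ by the affine map which sends $\delta^2$ to $-1$ and fixes $1$. Then
\[
dm=\frac1\beta\,\frac{(u_1-u_2)\,|v^2-1|\;du_1du_2dv}{\sqrt{(u_1^2-1)(u_2^2-1)}\,(u_1-v)^2(u_2-v)^2}.
\]
This is Efetov's measure for the equilibrium ensemble. Its image under $\kappa=\frac{\sqrt\beta}4|u_1+u_2-2v|$ is $K_\beta(\kappa)\,d\kappa/\kappa^2$ \cite{Efetov,Ha}. Therefore, for two blocks and $\beta=1,4$,
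\begin{equation}
\label{drop}
\lim_{N\to\infty}\big[\overline{\Sigma^2}(0)-\overline{\Sigma^2}(\tau)\big]
=\frac1{\pi^2}\int_0^\infty\frac{K_\beta(\kappa)}{\kappa^2}\Big(1-e^{-\pi^2\beta(1-\delta^2)\lambda^2\kappa}\Big)d\kappa .
\end{equation}
This behaves as $\beta(1-\delta^2)\lambda^2\ln\lambda^{-2}$ for weak mixing and as $(2/\beta\pi^2)\ln\lambda^2$ for strong mixing, and it is exact in between.

In summary, crossovers can be solved exactly without free fermions when the initial ensemble pairs the momenta as in (\ref{rule}). This pairing puts the three known crossovers to the UE and four crossovers to the OE and SE into the common form (\ref{jpd}), and it gives the two-level functions of the latter through (\ref{main}). Our results concern the circular ensembles. We expect the same limits for the Gaussian, Laguerre and Jacobi ensembles, as found in \cite{KP} for $\beta=2$, but we have not proved this. The higher correlation functions are determined by (\ref{jpd}), and their limits remain to be evaluated. The OE-SE crossover lies outside the three families treated here.

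\begin{thebibliography}{99}
\bibitem{Mehta} M. L. Mehta, \textit{Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004).
\bibitem{For} P. J. Forrester, \textit{Log-Gases and Random Matrices} (Princeton University Press, 2010), Chaps. 3, 4, 11--13.
\bibitem{Dyson} F. J. Dyson, J. Math. Phys. \textbf{3}, 1191 (1962).
\bibitem{Al} G. E. Mitchell, E. G. Bilpuch, P. M. Endt and J. F. Shriner, Phys. Rev. Lett. \textbf{61}, 1473 (1988).
\bibitem{quartz} C. Ellegaard \textit{et al.}, Phys. Rev. Lett. \textbf{77}, 4918 (1996).
\bibitem{Alt} H. Alt \textit{et al.}, Phys. Rev. Lett. \textbf{81}, 4847 (1998).
\bibitem{PM} A. Pandey and M. L. Mehta, Commun. Math. Phys. \textbf{87}, 449 (1983); M. L. Mehta and A. Pandey, J. Phys. A \textbf{16}, 2655 (1983).
\bibitem{PS} A. Pandey and P. Shukla, J. Phys. A \textbf{24}, 3907 (1991).
\bibitem{KP} S. Kumar and A. Pandey, Phys. Rev. E \textbf{79}, 026211 (2009), arXiv:1105.5390.
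\bibitem{EZ} B. Eisley and A. Zhang, \textit{Universality of the Mehta-Pandey ensembles}, arXiv:2612.06497.
\bibitem{GW} T. Guhr and H. A. Weidenm\"uller, Ann. Phys. (N.Y.) \textbf{199}, 412 (1990).
\bibitem{AP} A. Pandey, Chaos Solitons Fractals \textbf{5}, 1275 (1995).
\bibitem{WM} H. A. Weidenm\"uller and G. E. Mitchell, Rev. Mod. Phys. \textbf{81}, 539 (2009).
\bibitem{FKPT} J. B. French, V. K. B. Kota, A. Pandey and S. Tomsovic, Ann. Phys. (N.Y.) \textbf{181}, 198 (1988).
\bibitem{Leitner} D. M. Leitner, Phys. Rev. E \textbf{48}, 2536 (1993).
\bibitem{SBW} S. Schierenberg, F. Bruckmann and T. Wettig, Phys. Rev. E \textbf{85}, 061130 (2012).
\bibitem{NS} T. Nagao and K. Saito, \textit{Semiclassical approach to parametric spectral correlation with spin 1/2}, arXiv:0707.2276.
\bibitem{Guhr} T. Guhr, Ann. Phys. (N.Y.) \textbf{250}, 145 (1996).
\bibitem{DK} N. Datta and H. Kunz, J. Math. Phys. \textbf{45}, 870 (2004), arXiv:cond-mat/0006488.
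\bibitem{Rains} E. M. Rains, Transform. Groups \textbf{10}, 63 (2005), arXiv:math/0112035.
\bibitem{RV} E. M. Rains and M. Vazirani, Transform. Groups \textbf{12}, 725 (2007), arXiv:math/0606204.
\bibitem{AFLT} V. A. Alba, V. A. Fateev, A. V. Litvinov and G. M. Tarnopolsky, Lett. Math. Phys. \textbf{98}, 33 (2011).
\bibitem{ARW} S. P. Albion, E. M. Rains and S. O. Warnaar, Commun. Math. Phys. \textbf{388}, 735 (2021), arXiv:2001.05637.
\bibitem{Ha} Z. N. C. Ha, Phys. Rev. Lett. \textbf{73}, 1574 (1994); Nucl. Phys. B \textbf{435}, 604 (1995).
\bibitem{LPS} F. Lesage, V. Pasquier and D. Serban, Nucl. Phys. B \textbf{435}, 585 (1995).
\bibitem{CL} E. C\'epa and D. L\'epingle, ESAIM Probab. Stat. \textbf{5}, 203 (2001).
\bibitem{Mac} I. G. Macdonald, \textit{Symmetric Functions and Hall Polynomials}, 2nd ed. (Oxford University Press, 1995), Chaps. I and VI.
\bibitem{Efetov} K. B. Efetov, Adv. Phys. \textbf{32}, 53 (1983).
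\end{thebibliography}

\end{document}
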